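\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem*{sketch}{Sketch of Proof}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\renewcommand{\d}{\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Ph}{\widehat\Pi}
\newcommand{\Bt}{\widetilde B}
\newcommand{\ngl}{\mathsf{neg}}
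\newcommand{\LC}{\mathsf{LC}}

\title{Annealing Beyond the Action: Non-log-concave Sampling from a Dominated Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from a possibly multimodal density $\pi\propto\ee^{-V}$ on $\R^d$ with $\beta$-smooth potential. Guo, Tao and Chen showed that annealed Langevin Monte Carlo reaches Kullback--Leibler error $\varepsilon^2$ with $\Ot(d\beta^2\cA^2/\varepsilon^6)$ queries, where $\cA$ is the Wasserstein action of the annealing curve $(\pi_\theta)$. We replace $\cA$ by the \emph{dominated action} $\cA_K\le\cA$, the least action of any curve that ends at $\pi$ and stays below $K\pi_\theta$. The algorithm does not need to know this curve. If $m^2$ bounds the second moment of $\pi$ and $A\ge\cA_K\vee m^2$, a sample costs $\Ot(d^{1/5}K^2\beta A/\varepsilon^4)$ queries, after a one-time cost of $\Ot(d^{1/5}K^4\beta^2m^2A)$. The dominated action is stable under bounded perturbations of $V$, and for a mixture of two Gaussians $\cA_5$ can be polynomial while $\cA$ is exponential for every schedule. For constant $K$, a query lower bound shows that the rate $\beta\cA_K/\varepsilon^4$ is optimal up to logarithms among algorithms whose query bound holds with high probability.
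\end{abstract}

\section{Introduction}

Sampling from $\pi\propto\ee^{-V}$ is well understood when $\pi$ is log-concave or satisfies an isoperimetric inequality. Multimodal targets usually have exponentially large isoperimetric constants. A standard remedy is annealing, which connects an easy distribution $\pi_0$ to $\pi_1=\pi$ by a curve $(\pi_\theta)_{\theta\in[0,1]}$. Guo, Tao and Chen \cite{GTC} gave an isoperimetry-free guarantee for this approach. Their annealed Langevin Monte Carlo (ALMC) outputs a law $\nu$ with $\kl(\pi\|\nu)\le\varepsilon^2$ after $\Ot(d\beta^2\cA^2/\varepsilon^6)$ queries, where $\cA$ is the action of the curve.

The action is a fragile quantity. If the relative weight of two separated modes changes along the curve, even slightly, then mass has to cross the region between them and the action is exponentially large. The Gaussian mixtures in \cite[Example 2]{GTC} avoid this because all their means have exactly the same norm $r$. As we show, moving one mean by $1/r$ can raise the action to $\ee^{\Omega(r^2)}$ for every annealing schedule.

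In this paper, we show that the annealing curve itself need not have small action. It is enough that \emph{some} curve $(\rho_\theta)$ of small action ends at $\pi$ and satisfies $\rho_\theta\le K\pi_\theta$. No transport or mixing condition is placed on the rest of $\pi_\theta$, which may gain and lose weight or contain modes that the sampler never finds. The curve $\rho$ appears only in the analysis. Our algorithm, \emph{proximal tempering}, is a form of simulated tempering that learns its own weights.

\paragraph{Contributions.}
\begin{itemize}[wide=0pt]
\item We define the dominated action $\cA_K$ and a two-sided version $\cA^\pm_K$, with $\cA_K\le\cA_K^\pm\le\cA$. Both are stable under bounded perturbations, and both can be exponentially smaller than $\cA$ (Sec.~\ref{sec:setup}).
\item We prove a complexity bound linear in the dominated action (Thm.~\ref{thm:main}). It includes the cost of handling the unknown normalizing constants, and it uses a second-moment bound in place of a bound on a global minimizer of $V$.
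\item We prove that its joint dependence on $\beta\cA_K$ and the accuracy is optimal up to logarithms, for constant $K$ and high-probability query bounds (Thm.~\ref{thm:lower}).
\end{itemize}

\paragraph{Comparison of quantitative results.}
Tab.~\ref{tab} compares the bounds. The main gain is the change of parameter. There is also a gain at $K=1$. For the schedules of \cite{GTC} that start from a strong quadratic confinement we obtain $\Ot(d^{1/5}(\beta^2\cA^2+\beta\cA/\varepsilon^2))$; see Sec.~\ref{sec:conv}. The factor $d^{1/5}$ is the cost of the log-concave sampler of \cite{CCLZ}, which we use as a black box. With the sampler of \cite{GYH}, which builds on \cite{OAI}, it becomes subpolynomial in the problem parameters.

\begin{table}[h]
\centering
\caption{Queries for $\kl(\pi\|\nu)\le\varepsilon^2$, with $K$ constant and $A\ge m^2\ge\E_\pi\|\cdot\|^2$. The term $\beta^2m^2A$ is paid once for any number of samples.}
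\label{tab}
\begin{tabular}{lll}
\hline
Result & Condition on the curve & Complexity\\ \hline
ALMC \cite{GTC} & action $\cA$ & $\Ot(d\beta^2\cA^2\varepsilon^{-6})$\\
Thm.~\ref{thm:main} & $\cA_K^\pm\le A$ & $\Ot(d^{1/5}(\beta^2m^2A+\beta A\varepsilon^{-2}))$\\
Thm.~\ref{thm:main} & $\cA_K\le A$ & $\Ot(d^{1/5}(\beta^2m^2A+\beta A\varepsilon^{-4}))$\\
Thm.~\ref{thm:lower} & $\cA_K\le A$ & $\widetilde\Omega(\beta A\varepsilon^{-4})$ (high-probability bounds)\\ \hline
\end{tabular}
\end{table}

\paragraph{Related works.}
\begin{enumerate}[wide=0pt]
\item \underline{Analyses based on the action.} The method of \cite{GTC} was extended to normalizing constants in \cite{GTC2}. That paper also observes that the action can be exponential for a Gaussian mixture, and \cite{CKSV} proves exponential lower bounds for Langevin dynamics with geometric tempering. The closest work to ours is by He et al.\ \cite{HJL}. On finite state spaces, they interpret the action as an effective resistance and introduce a weak action, which leaves a small amount of mass unrouted. They also treat changing mode weights, provided that the target weights and an initializer for each component are supplied. Curves with fixed component weights are studied in \cite{CL}. Our algorithm receives no such information.
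\item \underline{Tempering.} Simulated tempering goes back to \cite{MP,GT}, and regeneration at the easiest level is used in \cite{GT}. Mixing bounds such as \cite{WSH,GLR} decompose each level into rapidly mixing pieces and require that important pieces never have tiny weight. Domination is a version of this persistence condition that needs no decomposition and implies no spectral gap. We learn weights one level at a time as in \cite{GLR}, although in our setting the normalizing constants are only determined up to a factor $O(K)$.
\item \underline{Proximal sampling and lower bounds.} Our transitions are those of the proximal sampler \cite{LST}, applied jointly to the position and the annealing parameter. The analysis uses two classical devices: bounding a potential difference by the energy of a flow \cite{DS}, and the logarithmic energy estimate of Nash and Moser \cite{Moser}. Hidden modes underlie the lower bound of \cite{HZ}. Our construction nests several of them.
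\end{enumerate}

\paragraph{Notations and definitions.}
We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. The letter $C$ and the symbols $\lesssim$, $O$, $\Omega$ stand for universal constants, and $\Ot$ also hides logarithms. A function $V\in C^2(\R^d)$ is $\beta$-smooth if $-\beta I\preceq\nabla^2V\preceq\beta I$. A query returns $V(x)$ and $\nabla V(x)$. We identify measures with their densities, and $\mu\le\mu'$ is an inequality of measures. Kernels act on measures from the right and on functions from the left.

\section{Preliminaries}

\subsection{Curves of Probability Measures}
Let $(\rho_\theta)_{\theta\in[0,1]}$ be an absolutely continuous (AC) curve in the Wasserstein-2 space, with metric derivative $|\dot\rho|_\theta$. Its \textbf{action} is $\cA(\rho)=\int_0^1|\dot\rho|^2_\theta\d\theta$, and $W_2^2(\rho_\theta,\rho_{\theta'})\le\cA(\rho)$ for all $\theta,\theta'$. We use the following facts from \cite[Ch.~8]{AGS}. If $\cA(\rho)<\infty$, there is a vector field $v$ with $\|v_\theta\|_{L^2(\rho_\theta)}=|\dot\rho|_\theta$ such that
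\begin{equation}\label{eq:cont}
\frac{\d}{\d\theta}\int G(\theta,\cdot)\,\d\rho_\theta=\int\big(\partial_\theta G+\langle\nabla_xG,v_\theta\rangle\big)\d\rho_\theta
\end{equation}
in the integrated sense, for every bounded $C^1$ function $G$ with bounded derivatives. Moreover, $\cA(\rho)$ is the minimum of $\E\int_0^1\|\dot X_\theta\|^2\d\theta$ over random AC paths with $X_\theta\sim\rho_\theta$.

\subsection{Well-conditioned Log-concave Sampling}\label{sec:lc}
Let $\LC$ be a routine that, given query access to $\Phi\in C^2(\R^d)$ with $I\preceq\nabla^2\Phi\preceq3I$ and given its minimizer, returns a sample within total variation (TV) distance $\zeta$ of the law $\propto\ee^{-\Phi}$. By \cite[Thm.~1.1]{CCLZ}, this takes $d^{1/5}\operatorname{polylog}(d/\zeta)$ queries in expectation. By \cite[Thm.~1]{GYH}, for each fixed $c>0$ it can be done with $O_c((d/\zeta)^c)$ queries on every execution.

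\section{Problem Setup}\label{sec:setup}

We use the family of annealing curves from \cite{GTC}:
\[
\pi_\theta\propto\exp\Big(-\eta(\theta)V-\frac{\lambda(\theta)}2\|\cdot\|^2\Big),\qquad\theta\in[0,1].
\]

\begin{assumption}\label{as:V}
The potential $V$ is $\beta$-smooth and $\E_\pi\|\cdot\|^2\le m^2$.
\end{assumption}

\begin{assumption}\label{as:sched}
The functions $\eta,\lambda\ge0$ are continuous, $\eta$ is nondecreasing with $\eta(1)=1$, and $\lambda$ is nonincreasing with $\lambda(1)=0$. Each $\pi_\theta$ is normalizable, and $\lambda(0)\ge2\beta\eta(0)$.
\end{assumption}

The last condition holds for both initializations in \cite{GTC}: $\eta(0)=0$, and $\lambda(0)=d\beta\eta(0)$ with $d\ge2$.

\begin{definition}
For $K\ge1$, the \textbf{dominated action} is
\[
\cA_K=\inf\{\cA(\rho):\ \rho\text{ is AC},\ \rho_1=\pi,\ \rho_\theta\le K\pi_\theta\text{ for all }\theta\}.
\]
The two-sided version $\cA_K^\pm$ is the same infimum with the added constraint $\pi_\theta\le K\rho_\theta$.
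\end{definition}

Both are nonincreasing in $K$, and $\cA_1=\cA_1^\pm=\cA$ is the action of $(\pi_\theta)$. They obey an analogue of the Holley--Stroock perturbation principle.

\begin{lemma}\label{lem:stable}
Let $\sup(V'-V)-\inf(V'-V)\le b$, and use the same schedule for both potentials. Then $\cA_{\ee^{2b}K}(V')\le\ee^b\cA_K(V)$, and the same holds for $\cA^\pm$.
\end{lemma}

The next example shows how much smaller than $\cA$ they can be. Both statements are proved in App.~\ref{app:action}.

\begin{example}\label{ex}
Let $\pi=\mu*\cN(0,I)$, where $\mu$ is supported in $\{\|y\|\le R\}$ and $R\ge1$. Assump.~\ref{as:V} holds with $\beta=R^2$ and $m^2=R^2+d$.
\begin{enumerate}[wide=0pt]
\item If $\|y\|^2\ge R^2-2b$ on the support of $\mu$, some schedule has $\cA^\pm_{\ee^b}\le4R^2+d$.
\item If $\mu$ consists of $N$ atoms with arbitrary weights, some schedule has $\cA_{2N}\le2dR^6$.
\item Let $\mu$ give mass $1/3$ to $-re_1$ and mass $2/3$ to $(r+1/r)e_1$, with $r$ large. Then some schedule has $\cA_5^\pm=O(r^2+d)$, but every schedule satisfying Assump.~\ref{as:sched} has $\cA\ge\ee^{\Omega(r^2)}$.
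\end{enumerate}
\end{example}

\section{Analysis of the Exact Tempering Chain}\label{sec:exact}

We first describe a chain with exact transitions, and prove the inequality through which the dominated curve enters the analysis. Fix $K\ge1$, $A\ge\cA_K\vee m^2$ and an accuracy $\delta\in(0,1/4]$, which plays the role of $\varepsilon^2$. Fix an admissible curve $\rho$ with $\cA(\rho)\le2A$. In the \emph{two-sided case} $A\ge\cA^\pm_K$, we also require $\pi_\theta\le K\rho_\theta$.

Rescale space so that $\beta=1$. This replaces $A,m^2,\lambda$ by $\beta A,\beta m^2,\lambda/\beta$. Add a constant to $V$ so that $V(0)=m^2$. In App.~\ref{app:ladder} we check that
\begin{equation}\label{eq:basic}
d\le m^2,\qquad\pi\le2^{-d},\qquad0<V\le2m^2+\|\cdot\|^2,\qquad\sqrt V\text{ is }2^{-1/2}\text{-Lipschitz}.
\end{equation}
For a large universal constant $C_0$, set
\begin{gather*}
\Gamma=KA(2+\lambda(0))/\delta,\qquad\zeta=\Gamma^{-C_0},\qquad\ell=\log(1/\zeta),\qquad\kappa=\zeta/A,\\
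D=10^4m^2\ell,\qquad n=\lceil20\ell D\rceil,\qquad\omega=m/n,\qquad\Lambda=32A^2/\delta.
\end{gather*}
We write $\ngl$ for a \emph{negligible} quantity, one bounded by $C(\Gamma\ell)^C\zeta^{1/C}$. No constant $C$ depends on $C_0$. By choosing $C_0$ last, we make every negligible quantity smaller than any fixed power of $1/(\Gamma\ell)$.

\subsection{The Ladder}
Let $\bar\eta=\eta\vee\kappa$ and $\bar\lambda=\lambda\vee2\kappa$. The function $\psi=\log(\bar\eta/\bar\eta(0))+\log(\bar\lambda(0)/\bar\lambda)$ is continuous and nondecreasing, and $\psi(1)\le5\ell$ because $\kappa\ge\zeta^2$. From now on we index $\eta,\lambda,\pi,\rho$ by
\[
s=\frac{\theta+\psi(\theta)/(5\ell)}{1+\psi(1)/(5\ell)}\in[0,1].
\]
The map $s\mapsto\theta$ is increasing and $2$-Lipschitz, so the reparametrized curve has $\cA(\rho)\le4A$. The functions $\log\bar\eta$ and $\log\bar\lambda$ are $10\ell$-Lipschitz in $s$. For $k=0,\dots,n$ define
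\[
s_k=\frac kn,\quad\eta_k=\bar\eta(s_k),\quad\lambda_k=\bar\lambda(s_{(k-1)\vee0}),\quad H_k=\eta_kV+\frac{\lambda_k}2\|\cdot\|^2,\quad p_k=\frac{\ee^{-H_k}}{Z_k},
\]
where $Z_k=\int\ee^{-H_k}$. Thus
\begin{equation}\label{eq:ratio}
|\log(\eta_k/\eta_{k'})|\vee|\log(\lambda_k/\lambda_{k'})|\le|k-k'|/(2D).
\end{equation}

\begin{lemma}\label{lem:ladder}
For $s\in[0,1]$ and $k=\lceil ns\rceil$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\E_{p_k}\ee^{(H_k-D)/2}\le\zeta^2$. In particular, $p_k(H_k>D)\le\zeta^2$.
\item $Z_k/Z_{k-1}\in[1/3,3]$ if $k\ge1$.
\item $\int f\d\rho_s\le3K\int f\d p_k+73\zeta\|f\|_\infty$ for all $f\ge0$. In the two-sided case, also $p_k\le3K\rho_s$.
\item $p_n\ge\ee^{-2\kappa\|\cdot\|^2}\pi$, and hence $\tv(p_n,\pi)\le2\zeta$.
\end{enumerate}
\end{lemma}

The proof is in App.~\ref{app:ladder}.

\subsection{The Chain}
Fix a last level $j\in\{1,\dots,n\}$. The annealing parameter ranges over $\cI=[-1,s_j+1]$. We call $[-1,0]$ the \emph{base} and $(s_j,s_j+1]$ the \emph{top}. Put $k(s)=(\lceil ns\rceil\vee0)\wedge j$ and $\bar\rho_s=\rho_{(s\vee0)\wedge s_j}$. Given a piecewise constant weight $c:\cI\to(0,\infty)$ with $c=1$ on the base, define a measure on states $z=(s,x)$ by
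\[
\Pi(\d s,\d x)=a(s)\,p_{k(s)}(x)\,\d s\,\d x,\qquad a(s)=c(s)Z_{k(s)}/Z_0.
\]
Its total mass is $M=\int_\cI a$. The algorithm knows $c$, but not $a$. We call $c$ \emph{valid} if $a\ge1$ and $M\lesssim K$.

Let $\chi(t)=\frac{15}{16}(1-t^2)_+^2$, a $C^1$ probability density with Fisher information $10$. The kernel $F_0$ sends $(s,x)$ to $w=(t,y)$, where $(t-s)/\omega\sim\chi$ and $y\sim\cN(x,I/2)$ are independent. Adjoin an atom $o$ to the space of $w$'s. The forward kernel $F(z,\cdot)$ is $\frac12F_0(z,\cdot)+\frac12\delta_o$ on the base and $F_0(z,\cdot)$ elsewhere. Let $\Ph=\Pi F$, so that $\Ph(\{o\})=1/2$. The backward kernel $B$ is defined by $\Pi(\d z)F(z,\d w)=\Ph(\d w)B(w,\d z)$. Explicitly,
\[
B(o,\cdot)=\operatorname{Unif}[-1,0]\otimes p_0,\qquad B((t,y),\cdot)\propto c(s)\,\chi\Big(\frac{t-s}\omega\Big)\ee^{-H_{k(s)}(x)-\|x-y\|^2}.
\]
The kernel $P=BF$ is reversible for $\Ph$, with Dirichlet form
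\[
\cE(g)=\frac12\iint(g(w)-g(w'))^2\,\Ph(\d w)P(w,\d w')=\int\var_{F(z,\cdot)}(g)\,\Pi(\d z).
\]
We assume nothing about its spectral gap. The following inequality takes the place of one.

\begin{proposition}\label{prop:flow}
Let $c$ be valid. Let $g$ be measurable with $0\le g\le\Lambda$ and $g(o)=0$, and put $G=F_0g$. Then
\[
\sup_{s\in\cI}\int G(s,\cdot)\,\d\bar\rho_s\le C\sqrt{KA\ell^4\,\cE(g)}+\ngl.
\]
\end{proposition}

\begin{proof}
Let $\sigma^2(z)=\var_{F_0(z,\cdot)}(g)$. On the base, $\var_{F(z,\cdot)}(g)=\sigma^2/2+G^2/4$. Hence $\int\sigma^2\d\Pi\le2\cE(g)$ and $\int_{\rm base}G^2\d\Pi\le4\cE(g)$. Since $a\ge1$, Lem.~\ref{lem:ladder}(c) gives
\begin{equation}\label{eq:transfer}
\int_\cI\!\int\sigma^2\d\bar\rho_s\d s\le6K\cE(g)+\ngl,\qquad\int_{-1}^0\!\int G^2\d\bar\rho_s\d s\le12K\cE(g)+\ngl.
\end{equation}
The function $G$ is $C^1$, and each directional derivative is the covariance of $g$ with the corresponding score of $F_0(z,\cdot)$. By Cauchy--Schwarz, $|\partial_sG|\le\sqrt{10}\,\sigma/\omega$ and $\|\nabla_xG\|\le\sqrt2\,\sigma$.

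Let $\Phi(s)=\int G(s,\cdot)\d\bar\rho_s$. The interval $\cI$ has length at most $3$ and $\bar\rho$ has action at most $4A$. So \eqref{eq:cont} and Cauchy--Schwarz yield
\[
\int_\cI|\Phi'|\le\Big(\frac{\sqrt{30}}\omega+\sqrt{8A}\Big)\Big(\int_\cI\!\int\sigma^2\d\bar\rho_s\d s\Big)^{1/2}.
\]
The second bound in \eqref{eq:transfer} controls $\min_{[-1,0]}\Phi^2$. Since $\omega^{-2}\lesssim m^2\ell^4\le A\ell^4$, the claim follows.
\end{proof}

The analysis of ALMC compares the sampler with a process that follows the curve. Here the sampler never has to follow $\rho$. The curve is only a flow that certifies a small resistance between the atom and the target. Adding mass to a network cannot increase its resistance, which is why an upper bound on $\rho_\theta/\pi_\theta$ is enough.

\section{Analysis of Proximal Tempering}

We now implement the backward kernel, state the algorithm, and give its complexity together with a lower bound.

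\subsection{Implementation of the Transitions}\label{sec:impl}
Let $p_k^y\propto\exp(-H_k-\|\cdot-y\|^2)$. Its potential has Hessian between $(1+\lambda_k)I$ and $(3+\lambda_k)I$. The potential of $p_0$ also has condition number at most $3$, since $\lambda_0\ge2\eta_0$. To draw from one of these laws, rescale it so that the Hessian lies between $I$ and $3I$. Take $C\ell$ gradient steps from the origin, subtract the linear function that makes the last iterate the minimizer, and call $\LC$.

This implements $B(o,\cdot)$. For $w=(t,y)$, the \emph{window} is the set of levels $k(s)$ with $s\in\cI$ and $|s-t|<\omega$. Let $i$ be its lowest level, and put
\[
q(x)=\int_\cI c(s)\,\chi\Big(\frac{t-s}\omega\Big)\ee^{H_i(x)-H_{k(s)}(x)}\d s.
\]
One query evaluates $q(x)$. Draw a pilot point $x_0$ from $p_i^y$. Then draw up to $\lceil8\ell\rceil$ further points $x$ from $p_i^y$, accepting each with probability $1\wedge q(x)/(\ee\,q(x_0))$. Keep the first accepted point, or $x_0$ if there is none. Finally draw $s$ from its exact conditional law given $x$ under $B(w,\cdot)$. Call the resulting kernel $\Bt$. It uses $O(\ell)$ calls to $\LC$ and $O(\ell^2)$ other queries.

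\begin{lemma}\label{lem:impl}
$\int\tv(\Bt(w,\cdot),B(w,\cdot))\,\Ph(\d w)\le C\ell\zeta M$.
\end{lemma}

The proof is in App.~\ref{app:impl}.

\subsection{The Algorithm}
A \emph{run} with mean length $T$ starts at $w=o$ and repeats the following step: draw $z\sim\Bt(w,\cdot)$; with probability $1/T$ return $z$; otherwise draw a new $w\sim F(z,\cdot)$.

\begin{algorithm}[Proximal tempering]\label{alg}
Set $c_0=1$.
\begin{enumerate}[wide=0pt]
\item \emph{Learning.} For $j=1,\dots,n$, use the chain with last level $j$. Give weight $c_k$ to $(s_{k-1},s_k]$ for $1\le k<j$, and weight $3c_{j-1}$ to $(s_{j-1},s_j+1]$. Make $CK^2\ell$ independent runs with $T=CK^2A\ell^4$. Let $N_{\rm base}$ and $N_{\rm top}$ count those that end in the base and in the top. Set $c_j=36c_{j-1}N_{\rm base}/N_{\rm top}$, or $c_j=c_{j-1}$ if a count is zero.
\item \emph{Sampling.} Use the chain with last level $n$, with weight $c_k$ on $(s_{k-1},s_k]$ and weight $Kc_n$ on the top. Let $T=CK^2A\ell^4/\delta^2$. In the two-sided case one may take $T=CK^3A\ell^4/\delta$. Make up to $C\ell$ runs, and let $X$ be the position returned by the first run that ends in the top, or $X=0$ if none does.
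\item \emph{Output.} With probability $1-\delta/8$ output $X$. Otherwise output a draw from the density $2^{-d}\ee^{-\|x\|_1}$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence Analysis of the Algorithm}\label{sec:conv}
We state the results in the original scale. Here $\Ot$ hides powers of $\log\big(K\beta A(2+\lambda(0)/\beta)/\delta\big)$.

\begin{theorem}\label{thm:main}
Under Assumps.~\ref{as:V} and \ref{as:sched}, let $K\ge1$, $A\ge\cA_K\vee m^2$ and $\delta\in(0,1/4]$. Given $\beta,m,K,A,\delta$ and the schedule, Alg.~\ref{alg} outputs a sample whose law $\nu$ satisfies
\[
\kl(\pi\|\nu)\le\delta\qquad\text{and}\qquad\tv(\pi,\nu)\le\delta.
\]
Both in expectation and with probability at least $1-\delta$, the number of calls to $\LC$ and of other queries is
\[
\Ot\Big(K^4\beta^2m^2A+\frac{K^2\beta A}{\delta^2}\Big).
\]
The first term is the cost of learning. If $A\ge\cA_K^\pm\vee m^2$, the second term can be replaced by $K^3\beta A/\delta$.
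\end{theorem}

\begin{sketch}
By reversibility, a run returns a state whose density relative to $\Pi$ is proportional to the probability $U\le1$ of reaching $o$ before being stopped. The logarithm of this hitting probability, suitably truncated, has Dirichlet energy $O(M/T)$. Prop.~\ref{prop:flow} then shows that $\log U$ is close to $0$ on average under $\bar\rho$. At an intermediate level, the chain therefore sees at least an $\Omega(1/K)$ fraction of the mass, which is enough to learn valid weights. At the last level $\bar\rho_s=\pi$, and the bound on $\log U$ becomes the KL bound. The complete proof is in Apps.~\ref{app:run} and \ref{app:main}. \qed
\end{sketch}

Setting $\delta=\varepsilon^2$ and using Sec.~\ref{sec:lc} gives the upper bounds in Tab.~\ref{tab}.

The moment $m^2$ does not appear in the bound of \cite{GTC}, but it is controlled by the action. Write $m_\theta^2=\E_{\pi_\theta}\|\cdot\|^2$. Then $m_1\le m_0+\sqrt\cA$ for every schedule, and $m_0^2=d/\lambda(0)$ if $\eta(0)=0$. If $\lambda(0)\ge7\beta$, the term $m_0$ can be dropped. Indeed, $\E_\pi\nabla V=0$ gives $\|\nabla V(0)\|\le\beta m_1$. By \eqref{eq:basic} and integration by parts under $\pi_0$,
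\[
\beta m_1^2\ge d=\E_{\pi_0}\langle x,\eta(0)\nabla V(x)+\lambda(0)x\rangle\ge6\beta m_0^2-\beta m_0m_1 .
\]
Hence $m_0\le m_1/2$ and $m_1^2\le4\cA$. Taking $K=1$ and $m^2=A=4\cA$ gives $\Ot(d^{1/5}(\beta^2\cA^2+\beta\cA/\varepsilon^2))$ queries.

For Ex.~\ref{ex}(3), the bound of \cite{GTC} is exponential for every schedule, while Thm.~\ref{thm:main} gives $\Ot(r^4(r^2+d)^2+r^2(r^2+d)/\varepsilon^2)$ calls. By Lem.~\ref{lem:stable}, the complexity also stays polynomial for every smooth $O(1)$ perturbation of the potentials in Ex.~\ref{ex}(1) with $b=O(1)$, however many components they have. (The proof of Ex.~\ref{ex}(1) allows any $\lambda(0)$.) Only queries to the perturbed potential are needed.

The next theorem shows that the factor $\delta^{-2}$ is forced by one-sided domination.

\begin{theorem}\label{thm:lower}
There are universal constants $K_0,C,\delta_0$ with the following property. For all $A\ge1$ and $\delta\le\delta_0$, there exist a dimension $d\le C\log^2(A/\delta)$, a schedule, and a finite family of potentials satisfying Assumps.~\ref{as:V} and \ref{as:sched} with
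\[
\beta,m\le d^C,\qquad\lambda(0)=2\beta,\qquad\cA_{K_0}\le d^CA.
\]
Any randomized algorithm that achieves $\kl(\pi\|\nu)\le\delta$ or $\tv(\pi,\nu)\le\delta$ on every member of the family makes, on some member, more than $A/\delta^2$ queries with probability greater than $\delta$.
\end{theorem}

The proof is in App.~\ref{app:lower}. On this family $d$ is polylogarithmic, so Alg.~\ref{alg} uses $\Ot(A/\delta^2)$ queries with probability $1-\delta$ when $\LC$ is a sampler with a fixed budget $\operatorname{poly}(d,\log(1/\zeta))$, such as the Metropolis-adjusted Langevin algorithm \cite{DCWY}. The two bounds therefore match up to logarithms.

\section{Conclusions and Future Work}
A curve of small action underneath the annealing curve is sufficient for efficient sampling. This condition tolerates changing mode weights and bounded perturbations, and its cost per sample is $\beta\cA_K/\varepsilon^4$, up to the factors stated above. Several questions remain. We have not optimized the powers of $K$, and we do not know whether the factor $\beta m^2$ in the learning cost is necessary. The lower bound concerns high-probability query bounds, and leaves room for a better dependence on $\delta$ in expectation. Finally, our results concern a different algorithm from ALMC, and they do not determine the exact complexity of ALMC itself.

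\appendix

\section{Proof of Results on the Dominated Action}\label{app:action}

\paragraph{Proof of Lem.~\ref{lem:stable}.}
For all $\theta$ we have $\pi'_\theta/\pi_\theta\in[\ee^{-b},\ee^b]$. Represent an admissible curve $\rho$ by a random path $X$ with $\E\int\|\dot X\|^2=\cA(\rho)$, and reweight the law of $X$ by $(\pi'/\pi)(X_1)$. The new marginals satisfy $\rho'_1=\pi'$, $\cA(\rho')\le\ee^b\cA(\rho)$ and $\ee^{-b}\rho_\theta\le\rho'_\theta\le\ee^b\rho_\theta$. Hence $\rho'_\theta\le\ee^{2b}K\pi'_\theta$. In the two-sided case, likewise $\pi'_\theta\le\ee^{2b}K\rho'_\theta$. \qed

\paragraph{Proof of Ex.~\ref{ex}.}
Let $Y\sim\mu$ and $\xi\sim\cN(0,I)$ be independent. Then $\nabla^2V(x)=I-\operatorname{Cov}(Y\mid Y+\xi=x)$, which gives the smoothness. We use the identity
\begin{equation}\label{eq:square}
\eta\|x-y\|^2+\lambda\|x\|^2=(\eta+\lambda)\Big\|x-\frac{\eta y}{\eta+\lambda}\Big\|^2+\frac{\eta\lambda}{\eta+\lambda}\|y\|^2 .
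\end{equation}
Let $\rho_\theta$ be the law of $X_\theta=\frac\eta{\eta+\lambda}Y+(\eta+\lambda)^{-1/2}\xi$, so that $\rho_1=\pi$.

1. Take $\eta\equiv1$ and any $\lambda(0)\ge2\beta$, and let $h=(1+\lambda)^{-1/2}$ be affine in $\theta$. Then $X_\theta=h^2Y+h\xi$ and $\E\|\dot X_\theta\|^2\le4R^2+d$. By \eqref{eq:square}, $\pi_\theta$ is obtained from $\rho_\theta$ by reweighting $\mu$ with $\exp(-\frac\lambda{2(1+\lambda)}\|y\|^2)$. This weight varies by a factor of at most $\ee^b$, so $\rho_\theta/\pi_\theta\in[\ee^{-b},\ee^b]$.

2. Take $\eta=\theta$ and $\lambda=(1-\theta)/R^2$, so that $\eta+\lambda\ge R^{-2}$. Differentiating gives $\E\|\dot X_\theta\|^2\le R^6+dR^6/4$. Let $y_i$ be the atoms and $w_i$ their weights, and put $f_i=\exp(-\frac\eta2\|\cdot-y_i\|^2-\frac\lambda2\|\cdot\|^2)$. By concavity and subadditivity of $t\mapsto t^\eta$, the density $\pi_\theta$ is proportional to a function between $\sum w_if_i$ and $\sum f_i$. By \eqref{eq:square}, the integrals of the $f_i$ differ by a factor of at most $\ee^{1/2}$. Hence $\rho_\theta=\sum w_if_i/\!\int\! f_i\le\ee^{1/2}N\pi_\theta$.

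3. The squared norms of the means differ by $2+r^{-2}\le3$, so part 1 applies with $\ee^b=\ee^{3/2}<5$.

For the lower bound, note that $\beta\ge1$, so $1-\eta(0)+\lambda(0)\ge1$. Choose $\theta_0$ at which $1-\eta+\lambda=1/2$. On $[\theta_0,1]$ we have $\eta\ge1/2\ge\lambda$. The first marginal of $\pi_\theta$ is proportional to a function between $f_-\vee f_+$ and $f_-+f_+$, where $f_\pm$ is the $\eta$-th power of a weighted component times $\ee^{-\lambda x_1^2/2}$. By \eqref{eq:square}, these are multiples of Gaussians with variance at most $2$, centered on opposite sides of $0$ at distance at least $r/2$. So the marginal is within $\ee^{-\Omega(r^2)}$ in TV of the normalized sum. Moreover,
\[
\frac{\int f_+}{\int f_-}=2^\eta\exp\Big(-\frac{\eta\lambda(2+r^{-2})}{2(\eta+\lambda)}\Big).
\]
This ratio is $2$ at $\theta=1$ and at most $2\ee^{-1/4}$ at $\theta_0$. Let $G$ be a smooth nondecreasing $1$-Lipschitz function of $x_1$ that equals $0$ for $x_1\le-1$ and $1$ for $x_1\ge1$. By \eqref{eq:cont},
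\[
1\lesssim\Big(\int G\,\d\pi_1-\int G\,\d\pi_{\theta_0}\Big)^2\le\cA\sup_{\theta\ge\theta_0}\pi_\theta(|x_1|\le1)\le\cA\,\ee^{-\Omega(r^2)}.\qquad\qed
\]

\section{Proofs for the Ladder}\label{app:ladder}

\paragraph{Proof of \eqref{eq:basic}.}
Let $Z=\int\ee^{-V}$ and $g_d=\int\ee^{-\|x\|^2/2}\d x\ge2^d$. Smoothness gives $Z\ge g_d\ee^{-V(x')}$ for every $x'$, so $\pi\le2^{-d}$. From $\kl(\pi\|\cN(0,I))\ge0$ we get $\E_\pi V+\log Z\le\log g_d+m^2/2$. Together these give $\E_\pi V\le\inf V+m^2/2$. Integration by parts gives
\[
V(0)\le\E_\pi\big[V(x)-\langle\nabla V(x),x\rangle+\|x\|^2/2\big]\le\E_\pi V-d+m^2/2.
\]
Thus $0\le V(0)-\inf V\le m^2-d$, so $d\le m^2$ and $V\ge d>0$. A nonnegative $1$-smooth function satisfies $\|\nabla V\|^2\le2V$, which is the Lipschitz bound. It implies $V(x)\le(m+\|x\|/\sqrt2)^2\le2m^2+\|x\|^2$. \qed

\paragraph{Proof of Lem.~\ref{lem:ladder}.}
(a) By \eqref{eq:basic}, $\int\ee^{-H_k/2}\le g_d(2/\lambda_k)^{d/2}$ and $Z_k\ge g_d\ee^{-2m^2}(2+\lambda_k)^{-d/2}$. Since $2+4/\lambda_k\le4/\kappa\le\zeta^{-3}$, the expectation is at most $\exp(-D/2+2m^2+3d\ell/2)\le\zeta^2$.

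(b) If $|k-k'|=1$, then $H_{k'}\le(1+1/D)H_k$ by \eqref{eq:ratio}. So $Z_{k'}\ge\ee^{-1}Z_k\,p_k(H_k\le D)\ge Z_k/3$.

(c) Let $H^s=\eta(s)V+\lambda(s)\|\cdot\|^2/2$ and $Z^s=\int\ee^{-H^s}$. By monotonicity and the Lipschitz bounds on $\log\bar\eta$ and $\log\bar\lambda$,
\[
H^s\le H_k\le\ee^{1/(2D)}\big(H^s+\kappa V+\kappa\|\cdot\|^2\big).
\]
Hence $Z_k\le Z^s$. On the ball $S=\{\|x\|^2\le1/(8\kappa)\}$ we have $\kappa V+\kappa\|\cdot\|^2\le2\zeta+1/4$, so $H_k-H^s\le H_k/(2D)+1/2$. Therefore
\[
\rho_s\le K\pi_s\le K\ee^{1/2+H_k/(2D)}p_k\quad\text{on }S.
\]
On $S'=S\cap\{H_k\le D\}$ this is at most $3Kp_k$. On $S\setminus S'$ it is at most $\ee K\ee^{(H_k-D)/2}p_k$, so $\rho_s(S\setminus S')\le\ee K\zeta^2\le\zeta$ by (a). Also $\E_{\rho_s}\|\cdot\|^2\le(m+2\sqrt A)^2\le9A$, so $\rho_s(S^c)\le72\zeta$. Thus $\rho_s(S'^c)\le73\zeta$, which proves the first claim.

In the two-sided case, $Z_k/Z^s\ge\ee^{-1}\pi_s(S')\ge\ee^{-1}(1-73K\zeta)\ge1/3$. Hence $p_k\le3\pi_s\le3K\rho_s$.

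(d) We have $\eta_n=1$, $\lambda_n\le4\kappa$ and $Z_n\le Z$. Also $2\kappa m^2\le2\zeta$. \qed

\section{Proofs for Proximal Tempering}

\subsection{Proof of Lem.~\ref{lem:impl}}\label{app:impl}
Call $w=(t,y)$ \emph{good} if $\|y\|\le1/\zeta$ and some level $l$ in its window has $p_l^y(H_l>D)\le1/4$. Under $\Pi(\d z)F_0(z,\d w)$, the level $k=k(s)$ lies in the window, and $x$ has law $p_k^y$ given $(s,w)$. By Lem.~\ref{lem:ladder}(a) and Markov's inequality, the second condition fails on mass at most $4\zeta^2M$. Outside mass $2\zeta M$ we have $\|x\|^2\le D/\kappa$ and $\|y-x\|^2\le d/\zeta$, which imply the first condition. So the bad $w$ have $\Ph$-mass $O(\zeta M)$.

For $w=o$ and for good $w$, the rescaled potential has gradient $O(1/\zeta)$ at the origin. Gradient descent reduces this to $\zeta$. Subtracting a linear function of slope at most $\zeta$ changes a $1$-strongly log-concave law by at most $\zeta$ in TV, by the log-Sobolev and Pinsker inequalities. So each draw has TV error at most $2\zeta$. This settles $w=o$.

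Fix a good $w$ and its level $l$. Let $X_1=\sqrt{\eta_lV}$ and $X_2=\sqrt{\lambda_l/2}\,\|\cdot\|$, so that $H_l=X_1^2+X_2^2$. Their medians $\bar X_1,\bar X_2$ under $p_l^y$ are at most $\sqrt D$. Under an $\alpha$-strongly log-concave law, an $L$-Lipschitz function deviates from its median by more than $r$ with probability at most $\ee^{-\alpha r^2/(2L^2)}$ \cite{BL}. Here $\alpha=1+\lambda_l$, and $2L^2\le\alpha$ for both functions by \eqref{eq:basic}. So $Y=|X_1-\bar X_1|\vee|X_2-\bar X_2|$ satisfies
\[
p_l^y(Y>r)\le2\ee^{-r^2},\qquad\E_{p_l^y}\ee^{Y^2/2}\le3.
\]

Any $k$ in the window has $|k-l|\le2\omega n+1\le3m$. By \eqref{eq:ratio}, $H_k-H_l=\epsilon_1X_1^2+\epsilon_2X_2^2$ with $|\epsilon_1|,|\epsilon_2|\le2m/D$. Hence, for a constant $h_k$,
\begin{equation}\label{eq:osc}
|H_k-H_l-h_k|\le\frac{4m}D\big(2\sqrt D\,Y+Y^2\big)\le\frac{1+Y^2/\ell}{20}.
\end{equation}
On $E=\{Y^2\le4\ell\}$ the right side is at most $1/4$. Since $p_k^y\propto\ee^{-(H_k-H_l-h_k)}p_l^y$,
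\[
p_k^y(E^c)\le C\,\E_{p_l^y}\big[\ee^{Y^2/4}1_{E^c}\big]\le C\ee^{-\ell}\,\E_{p_l^y}\ee^{Y^2/2}\le C\zeta.
\]
The $x$-marginal of $B(w,\cdot)$ is proportional to $q\,p_i^y$ and is a mixture of these $p_k^y$. So it also gives mass $O(\zeta)$ to $E^c$.

By \eqref{eq:osc}, each $H_i-H_k$ oscillates by at most $1$ on $E$, and hence so does $\log q$. At a TV cost of $O(\ell\zeta)$, replace all draws by exact draws from $p_i^y(\cdot\mid E)$. Each proposal is then accepted with probability $q(x)/(\ee\,q(x_0))\in[\ee^{-2},1]$. An accepted point has law exactly proportional to $q\,p_i^y1_E$, and all proposals are rejected with probability at most $(7/8)^{8\ell}\le\zeta$. The total error at $w$ is $O(\ell\zeta)$. \qed

\subsection{The Law of One Run}\label{app:run}
For $u\in[0,1]$, let $\phi(u)=-\log\big(\ee^{-\Lambda}+(1-\ee^{-\Lambda})u\big)$. This function is convex, with $\phi(0)=\Lambda$, $\phi(1)=0$ and $\phi(u)\ge(1-u)/2$.

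\begin{proposition}\label{prop:run}
Let $c$ be valid and $2\le T\le C(\Gamma\ell)^C$. Let $\mu$ be the law of the state returned by a run. There are $\alpha\ge1/(2M)$ and a function $U$ with values in $[0,1]$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\mu\ge\alpha U\Pi$, and $\mu-\alpha U\Pi$ has negligible mass;
\item $\int_{\rm base}U\d\Pi\ge1/3$;
\item $\int_\cI\int\phi(U)\d\bar\rho_s\d s\le C\sqrt{K^2A\ell^4/T}+\ngl$. In the two-sided case, this integral is also at most $CK^3A\ell^4/T+\ngl$.
\end{enumerate}
\end{proposition}

\begin{proof}
A bound on $\kl(\pi\|\cdot)$ need not survive a small TV perturbation. We therefore build the implementation error into the chain, as a symmetric killing.

\emph{Step 1: a killed chain.} Let $b(w,\cdot)\in[0,1]$ be the density of $\Bt(w,\cdot)\wedge B(w,\cdot)$ relative to $B(w,\cdot)$. Define
\[
B^b(w,\d z)=b(w,z)B(w,\d z),\qquad F^b(z,\d w)=b(w,z)F(z,\d w),\qquad P^b=B^bF^b.
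\]
Then $P^b\le P$ and $P^b\le\Bt F$. The kernel $P^b$ is symmetric for $\Ph$, because
\[
\Ph(\d w)P^b(w,\d w')=\int\Pi(\d z)F^b(z,\d w)F^b(z,\d w').
\]
Let $\xi=1-F^b1$ and $\iota=\int\xi\,\d\Pi$. Then $\iota$ is the integral in Lem.~\ref{lem:impl}, so it is negligible. Also $\int(1-P^b1)\d\Ph=\int(1-(1-\xi)^2)\d\Pi\le2\iota$.

\emph{Step 2: the output law.} Let $r=1-1/T$, $h(w)=\sum_{i\ge0}r^i(P^b)^i(w,\{o\})$ and $u=h/h(o)$. Decomposing at the first visit to $o$ shows that $0\le u\le1$. Moreover $u(o)=1$, and $u=rP^bu$ away from $o$. Put $U=F^bu$. By symmetry and $\Ph(\{o\})=1/2$, we have $\sum_ir^i\delta_o(P^b)^i=2h\Ph$. Hence
\[
\mu\ge\frac1T\sum_{i\ge0}r^i\delta_o(P^b)^iB^b=\alpha U\Pi,\qquad\alpha=\frac{2h(o)}T.
\]
Since $\delta_o(P^b)^i\le2\Ph$ for every $i$, the measure $\delta_o(P^b)^iB^b$ has mass at least $1-4(i+1)\iota$. So $\alpha U\Pi$ has mass at least $1-4T\iota$. This proves (i) and $\alpha M\ge1/2$. For (ii), note that $\int_{\rm base}U\d\Pi\ge\int F^b(z,\{o\})\Pi(\d z)\ge1/2-\iota$.

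\emph{Step 3: the energy of the logarithm.} Let $g=\phi(u)$, $\hat u=\ee^{-g}\ge u$ and $f=1-1/\hat u$. The function $f$ is bounded and nonpositive, $f(o)=0$, and $|f|u\le1-u$. With primes denoting values at $w'$,
\[
(u-u')(f-f')\ge\frac{(\hat u-\hat u')^2}{\hat u\hat u'}=4\sinh^2\frac{g-g'}2\ge(g-g')^2.
\]
By symmetry of $P^b$, and since $P^bu=u/r$ wherever $f\ne0$,
\begin{align*}
\frac12\iint(u-u')(f-f')\,\Ph(\d w)P^b(w,\d w')&=\int f\,(uP^b1-P^bu)\,\d\Ph\\
&=\int|f|u\Big(\frac1{T-1}+1-P^b1\Big)\d\Ph.
\end{align*}
Replacing $P^b$ by $P$ increases the Dirichlet form of $g$ by at most $\Lambda^2\iota$. Therefore
\begin{equation}\label{eq:energy}
\cE(g)\le\frac2T\int(1-u)\,\d\Ph+\ngl.
\end{equation}

\emph{Step 4: proof of (iii).} Let $G=F_0g$ and $\Delta=\sup_s\int G(s,\cdot)\d\bar\rho_s\le\Lambda$. The integral in \eqref{eq:energy} is at most $M\lesssim K$, so Prop.~\ref{prop:flow} gives $\Delta\le C\sqrt{K^2A\ell^4/T}+\ngl$.

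In the two-sided case, Lem.~\ref{lem:ladder}(c) gives
\[
\int(1-u)\d\Ph\le2\int g\,\d\Ph\le2\int G\,\d\Pi\le6KM\Delta.
\]
Then $\Delta^2\le CK^3A\ell^4\Delta/T+\ngl$, and so $\Delta\le CK^3A\ell^4/T+\ngl$.

Finally, Jensen's inequality gives $\phi(U)\le F^bg+\xi\,\phi(0)\le G+\Lambda\xi$. By Lem.~\ref{lem:ladder}(c), $\Lambda\int_\cI\int\xi\,\d\bar\rho_s\d s\le\Lambda(3K\iota+219\zeta)$, which is negligible. So the integral in (iii) is at most $3\Delta+\ngl$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

\paragraph{Learning.}
Let $a_k=c_kZ_k/Z_0$. We claim that, with probability at least $1-n\zeta$,
\begin{equation}\label{eq:weights}
1\le a_k\le240K\quad\text{for all }k,\qquad a_n\le240.
\end{equation}
We have $a_0=1$. Suppose the first bound holds for all $k<j$. By Lem.~\ref{lem:ladder}(b), the provisional value $a'=3c_{j-1}Z_j/Z_0$ lies in $[1,2160K]$, so the weight in stage $j$ is valid. With a large enough constant in $T$, Prop.~\ref{prop:run}(iii) gives $\int_\cI\int(1-U)\d\bar\rho_s\d s\le1/4$. Let $\bar U(x)=\int_{\rm top}U(s,x)\d s$. Then $\int\bar U\d\rho_{s_j}\ge3/4$, and Lem.~\ref{lem:ladder}(c) gives $\int\bar U\d p_j\ge1/(5K)$. By parts (i) and (ii),
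\[
\mu({\rm base})\in[\alpha/3,\,2\alpha],\qquad\mu({\rm top})\in[\alpha a'/(5K),\,2\alpha a'].
\]
Both probabilities are $\Omega(K^{-2})$. By the Chernoff bound, with probability at least $1-\zeta$ both counts are within a factor $\sqrt2$ of their means. In that case $N_{\rm top}/N_{\rm base}\in[a'/(20K),12a']$, and $a_j=12a'N_{\rm base}/N_{\rm top}\in[1,240K]$.

For $j=n$ we have $\rho_{s_n}=\pi$, so Lem.~\ref{lem:ladder}(d) gives $\int\bar U\d p_n\ge3/4-2\zeta\ge1/5$. The same calculation then gives $a_n\le240$. This proves \eqref{eq:weights}.

\paragraph{Sampling.}
Condition on weights satisfying \eqref{eq:weights}. The weight in the sampling stage is valid, and on the top $a=Ka_n\ge K$, so $\alpha Ka_n\gtrsim1$. With either choice of $T$, Prop.~\ref{prop:run}(iii) and convexity give
\[
\E_\pi\phi(\bar U)\le\delta/8,\qquad\E_\pi(1-\bar U)\le\delta/4.
\]
The $x$-marginal of $\mu$ restricted to the top is at least $\alpha Ka_n\bar Up_n$. Its mass is $\Omega(1)$ and at most $\alpha Ka_n+\ngl$. So some run ends in the top with probability at least $1-\zeta$, and the law of $X$ is at least $(1-\ngl)\bar Up_n$. By Lem.~\ref{lem:ladder}(d) and $\pi\le2^{-d}$, the conditional output law $\nu_c$ satisfies
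\begin{equation}\label{eq:lower}
\nu_c\ge\Big[\Big(1-\frac\delta4\Big)\ee^{-2\kappa\|x\|^2}\bar U(x)+\frac\delta8\ee^{-\|x\|_1}\Big]\pi.
\end{equation}
The first term alone gives $\tv(\pi,\nu_c)\le\delta/4+2\zeta+\delta/4\le2\delta/3$.

For the KL bound, note that $\Lambda/2\ge\log(8/\delta)$. If $\|x\|_1\le\Lambda/2$, the second term in the bracket is at least $\ee^{-\Lambda}$. The bracket is then at least $(1-\delta/4)\exp(-2\kappa\|x\|^2-\phi(\bar U))$. If $\|x\|_1>\Lambda/2$, the second term is at least $\exp(-2\|x\|_1)\ge\exp(-4\|x\|_1^2/\Lambda)$. Since $\E_\pi\|x\|_1^2\le dm^2\le A^2$,
\[
\kl(\pi\|\nu_c)\le\frac\delta3+2\zeta+\frac\delta8+\frac{4A^2}\Lambda\le\frac{2\delta}3.
\]

If \eqref{eq:weights} fails, the second term of \eqref{eq:lower} is still a lower bound on $\nu_c$, so $\kl(\pi\|\nu_c)\le\log(8/\delta)+A$. This event has probability at most $n\zeta$. By convexity, both errors of the unconditional law $\nu$ are at most $2\delta/3+\ngl\le\delta$.

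\paragraph{Cost.}
Learning makes $O(nK^2\ell)=\Ot(K^2m^2)$ runs of mean length $\Ot(K^2A)$. Sampling makes $O(\ell)$ runs of mean length $T$. Each step costs $\Ot(1)$ calls and queries. By a union bound, except with negligible probability no run exceeds $2\ell$ times its mean length. Undoing the rescaling gives the stated bounds. \qed

\section{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

The target contains $J$ nested hidden boxes, each of which takes about $N$ queries to find. Together they have small mass $p$ under $\pi$, but constant mass at an intermediate point of the schedule. At that point a dominated curve can fill them with action about $p^2N$.

\paragraph{Construction.}
Let $J=\lceil\log_2(1/\delta)\rceil$, $N=2^k\in[4A/\delta^2,8A/\delta^2)$, $d=1+kJ$, $\tau=d^2$, $\epsilon=d^{-4}$ and $p=32J\delta$. Take $\delta_0$ small, so that $J$ is large and $pJ\le1/3$. Write points as $z=(t,x)\in\R\times\R^{kJ}$, and split $x$ into $J$ blocks of $k$ coordinates. Let
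\[
\gamma=\cN(t_0,J^2\tau^2)\otimes\cN(0,I),
\]
where $t_0\in[0,J^2\tau]$ is chosen so that $\gamma(|t|\le\tau)=p$. Such a $t_0$ exists, because this probability is at least $1/(3J)$ at $t_0=0$ and at most $\ee^{-(J-1)^2/2}\le\delta$ at $t_0=J^2\tau$. The density of $t$ is of order $p/\tau$ on $[-2\tau,2\tau]$, and it is at most $C(p/\tau)\ee^{|t|/\tau}$ everywhere.

For a secret $\sigma\in\{\pm1\}^{kJ}$ and $1\le i\le J$, define the box
\[
Q_i=\{|t|\le\tau,\ \|x\|_\infty\le d,\ \sigma_ax_a\ge2\epsilon\text{ for all }a\text{ in the first }i\text{ blocks}\}.
\]
Let $O_i$ be its closed $\epsilon$-neighborhood in the maximum norm, and let $O_{J+1}=\emptyset$. Then
\[
pN^{-i}/2\le\gamma(Q_i)\le\gamma(O_i)\lesssim pN^{-i}.
\]
Let $\chi_i:\R^d\to[0,1]$ be a product of smooth unimodal one-dimensional cutoffs at scale $\epsilon$, equal to $1$ on $Q_i$ and supported in $O_i$. Define
\[
\Psi=\chi_1\log(N/J)+\sum_{i=2}^J\chi_i\log N,\qquad V_\sigma=-\log\gamma-\Psi.
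\]
Then $\Psi\ge0$, and $\Psi=0$ outside $O_1$. Also $\ee^\Psi\ge N^i/J$ on $Q_i$, and $\ee^\Psi\le N^i/J$ on $O_i\setminus O_{i+1}$. On $O_1$ we have $\|z\|^2\le3\tau^2$. Assump.~\ref{as:V} holds with $1\le\beta,m\le d^C$.

Let $\eta\equiv1$. Let $\lambda$ decrease from $2\beta$ to $\tau^{-2}$ on $[0,1/3]$, stay constant on $[1/3,2/3]$, and decrease to $0$ on $[2/3,1]$, smoothly and with $|\lambda'|\le d^C$. Write $\gamma_\theta\propto\gamma\,\ee^{-\lambda(\theta)\|\cdot\|^2/2}$. The signs of the $x_a$ are independent and uniform under $\gamma_\theta$, so $\E_{\gamma_\theta}\ee^\Psi\le1+\sum_i(N^i/J)N^{-i}=2$. Hence
\begin{equation}\label{eq:half}
\pi_\theta\ge\tfrac12\ee^\Psi\gamma_\theta\ge\tfrac12\gamma_\theta.
\end{equation}

\paragraph{The query bound.}
Let $L(z)$ be the number of leading blocks on which the signs of $x$ agree with $\sigma$, with $\operatorname{sign}(0)=1$. For $i>L(z)$, the function $\chi_i$ vanishes near $z$. For $i\le L(z)$, it is determined by the signs of $x$. So the answer to a query is a function of $z$ and $L(z)$.

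Fix the randomness of the algorithm. Consider executions with at most $A/\delta^2$ queries, and count the output as one more query, so that there are at most $N/2$ in total. Suppose the output has $L=J$, and let $n_i$ be the index of the first query with $L\ge i$. From $(n_1,\dots,n_J)$ we can replay the execution. At an index in this list, $L$ is the largest $i$ having that index. At any other index, $L$ does not exceed its previous maximum, so it is determined by the blocks of $\sigma$ already revealed. The list therefore determines $\sigma$. It follows that this event occurs for at most $(N/2)^J$ of the $N^J$ secrets.

Averaging over the randomness, for some $\sigma$ the event has probability at most $2^{-J}\le\delta$. If the algorithm exceeds $A/\delta^2$ queries on $V_\sigma$ with probability at most $\delta$, then $\nu(L=J)\le2\delta$. By \eqref{eq:half}, however, $\pi(L=J)\ge\pi(Q_J)\ge p/(4J)=8\delta$. Thus $\tv(\pi,\nu)\ge6\delta$, and
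\[
\kl(\pi\|\nu)\ge\int\big(\sqrt{\d\pi}-\sqrt{\d\nu}\big)^2\ge\big(\sqrt{8\delta}-\sqrt{2\delta}\big)^2=2\delta.
\]
This contradicts the assumed accuracy.

\paragraph{The dominated curve.}
It remains to bound $\cA_{K_0}$. We use the following consequence of McCann's theory \cite{McC}:
\begin{quote}
($*$) If $\mu_0,\mu_1\le f$ have equal mass and $f$ is log-concave, then the $W_2$ geodesic between them satisfies $\mu_u\le f$ for all $u\in[0,1]$.
\end{quote}
Indeed, let $\mathsf T$ be the optimal map and $\mathsf T_u=(1-u)\mathrm{id}+u\mathsf T$. The Jacobian equation and concavity of $\log\det$ give $\mu_u(\mathsf T_uz)\le\mu_0(z)^{1-u}\mu_1(\mathsf Tz)^u\le f(\mathsf T_uz)$ for $\mu_0$-almost every $z$.

Let $Z=\E_\gamma\ee^\Psi\in[1,2]$. Write $\pi=\gamma/Z+\mathsf m$, where $\mathsf m=(\ee^\Psi-1)\gamma/Z$. Let $\mathsf m_i$ be the restriction of $\mathsf m$ to $O_i\setminus O_{i+1}$. Its mass is $w_i\lesssim p/J$, so $w=\sum_iw_i\lesssim p$. For $\theta\ge1/3$ we have $\pi_\theta\ge\ee^{-\|z\|^2/(2\tau^2)}\pi$, and hence $\mathsf m\lesssim\pi_\theta$.

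Write $\pi_*=\pi_{1/2}$, $\gamma^{(0)}=\gamma_{1/2}$, and $\gamma^{(i)}=\gamma(\cdot\mid Q_i)$ for $i\ge1$. Each $\gamma^{(i)}$ is log-concave with second moment at most $d^C$. The bound on the density of $t$ gives $\E_\gamma\ee^{-\|z\|^2/(2\tau^2)}\lesssim p$, so $\gamma^{(0)}\gtrsim\gamma/p$ on $O_1$. Together with \eqref{eq:half}, this gives
\begin{equation}\label{eq:nested}
\gamma^{(i)}\lesssim J\pi_*\quad(0\le i\le J),\qquad\gamma^{(i+1)}\lesssim N\gamma^{(i)}\quad(0\le i<J).
\end{equation}

Mass $1/Z=1-w$ follows the Gaussian curve $(\gamma_\theta)$ on all of $[0,1]$. The remaining mass $w$ follows it on $[0,1/3]$. This curve has action at most $d^C$, and it is dominated by \eqref{eq:half}. On $[2/3,1]$, the remaining mass rests at $\mathsf m$. On $[1/3,2/3]$, we move it from $w\gamma^{(0)}$ to $\mathsf m$ in three stages, keeping it below $C\pi_*$.

\begin{enumerate}[wide=0pt]
\item For $i=0,\dots,J-1$ in turn, move mass $w_{i+1}+\dots+w_J$ from $\gamma^{(i)}$ to $\gamma^{(i+1)}$ during a time interval $[0,2]$. Each particle departs at an independent uniform time in $[0,1]$ and traverses its segment of the geodesic in time $h=1/(pNJ)\le1$. By \eqref{eq:nested}, the particles at rest contribute at most $CwJ\pi_*\lesssim\pi_*$. By ($*$) and \eqref{eq:nested}, those in transit contribute at most $CwhN\gamma^{(i)}\lesssim\pi_*$. The action is at most $wd^C/h\le d^Cp^2N\le d^CA$. At the end, the measure is $\sum_iw_i\gamma^{(i)}$.

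\item For $u\in[0,1]$, let $S_u(z)=z+2\epsilon u\,((0,\sigma)-z)$. Then $S_1(O_i)\subset Q_i$. On $O_1$, the map $S_u$ changes volume and the density of $\gamma$ by bounded factors. Hence $(S_1)_\#\mathsf m_i\lesssim(N^i/J)\gamma1_{Q_i}\lesssim(p/J)\gamma^{(i)}$. Move each $w_i\gamma^{(i)}$ to $(S_1)_\#\mathsf m_i$ along a geodesic. By ($*$) and \eqref{eq:nested}, the sum stays below $CpJ\pi_*\lesssim\pi_*$.

\item Follow $(S_u)_\#\mathsf m$ as $u$ decreases from $1$ to $0$. The point $(0,\sigma)$ lies in every $Q_i$ and the cutoffs are unimodal, so $\Psi\circ S_u\ge\Psi$. Hence $(S_u)_\#\mathsf m\lesssim\mathsf m\lesssim\pi_*$.
\end{enumerate}

Stages 2 and 3 have action at most $d^C$. Compressing the $O(J)$ time intervals into $[1/3,2/3]$ multiplies the total action by $O(J)$. The resulting curve ends at $\pi$, satisfies $\rho_\theta\le K_0\pi_\theta$ for a universal $K_0$, and has action at most $d^CA$. \qed

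\end{document}
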